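# The Signal Threshold for Change Point Localization in Arbitrary Gaussian Graphical Models Is $T^2\log(1+\Delta^2/T)\asymp s\log p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ independent Gaussian vectors in dimension $p$ whose precision matrix changes once, in $s$ entries. The two graphs may be dense and arbitrarily ill conditioned, and $T$ may be far smaller than $s$. For a scale-free jump size $\Delta$, we show that the change point can be located at the oracle rate once $T^2\log(1+\Delta^2/T)\gtrsim s\log p$. The estimator needs neither $s$ nor $\Delta$, and it comes with a finite sample confidence interval. When $s\le p^{1/2-\gamma}$, a matching lower bound shows that no estimator is consistent below this threshold. Under bounded eigenvalues the threshold is $T\Delta^2\asymp s\log p$ instead. Eigenvalue conditions therefore matter exactly when $s\log p\gg T^2$, where removing them can raise the required sample size from $\log p$ to $\sqrt s$. For $s\log p=o(T)$ and $s=p^{o(1)}$, we also determine the exact constant in the threshold.

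**Keywords:** Change point localization, Condition number, Differential network, Gaussian graphical models, Minimax threshold

## 1. Introduction

A Gaussian graphical model records the conditional dependence among $p$ variables in the support of their precision matrix. When data are collected over time, part of this network may be rewired abruptly, and one wants to know when this happened. We observe independent vectors
$$X^t\sim N(0,\Sigma^{(1)})\ \text{ for } 1\le t\le k_*,\qquad X^t\sim N(0,\Sigma^{(2)})\ \text{ for } k_*<t\le T. \tag{1}$$
The precision matrices $\Omega^{(i)}=(\Sigma^{(i)})^{-1}$ and the change point $k_*=T\tau_*$ are unknown. We ask how large the change must be for $k_*$ to be located.

Kolar and Xing (2012) studied this model through fused neighborhood selection, and Bybee and Atchadé (2018) through penalized likelihood. Our starting point is Theorem 7 of Liu, Zhang and Liu (2021), hereafter LZL. It bounds the error in $k_*$ by $O(s_1\log p)$, where $s_1$ is the overall sparsity of both graphs. It assumes bounded eigenvalues, a jump bounded away from zero, and conditions that force $s_1^2\log p=o(T)$. Their Remark 8 asks whether $s_1\log(p)/T$ is the minimax signal strength for estimation.

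Several other guarantees are available. Kaul et al. (2020) obtain the error $O_p(1\vee p/\xi^2)$ and a limiting distribution when $T\xi^2\gtrsim pd^2\log^3(p\vee T)$. Here $\xi$ is the total $\ell_2$ change of the node-wise regression coefficients and $d$ is the maximum degree. For dense graphs and a jump of Frobenius norm $\xi$, Li, Wang and Rinaldo (2023) obtain the error $O(\xi^{-2}\log T)$ when $T\xi^2\gg p^4\log^2(p\vee T)$. Yang et al. (2026) treat tensor data. All of these results involve eigenvalue bounds, and all pay for estimating the two graphs.

In this article, we determine the threshold with no assumption on either graph. Let $s$ be the number of changed entries and $\Delta_s$ the jump size defined in (5). Our contributions are the following.

1. If $T^2\log(1+\Delta_s^2/T)\ge Cs\log p$, then $k_*$ is estimated with error $O_p(\Delta_s^{-2})$ (Theorem 4). Under the hypotheses of LZL, this replaces $O(s_1\log p)$ by $O_p(1)$. It also allows $s$ to be of order $T^2$, whereas LZL need $s_1=o(\sqrt{T/\log p})$.
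2. This condition is necessary even for consistency when $s\le p^{1/2-\gamma}$ (Theorem 6). Under bounded eigenvalues the threshold is $T\Delta_s^2\asymp s\log p$ (Theorem 6 and Proposition 7), which answers the question of LZL.
3. If $s\log p=o(T)$ and $s=p^{o(1)}$, the transition occurs exactly at $T\tau_*(1-\tau_*)\Delta_s^2=2s\log p$ (Theorem 9).

Several ideas come from earlier work. Sparsity of the difference alone was used by Zhao, Cai and Li (2014) for networks and by Gao and Wang (2022) for regression change points. Learning a projection on one part of the data and running a CUSUM on the rest follows Wang and Samworth (2018) and Wang, Yu and Rinaldo (2021). Algorithm 2 adapts the covariance scanning idea of Cho, Kley and Li (2024). Conditioning on a scatter matrix underlies the tests of Läuter, Glimm and Kropf (1998) and Langsrud (2005). The lower bounds use the second moment method (Ingster and Suslina, 2003).

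We add two ingredients. The first is a criterion that fits a $T\times T$ Gram matrix, analyzed through small ball probabilities on the orthogonal group. The second is a prior with antisymmetric regression coefficients, which hides a large change while keeping it sparse.

Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. Methodology

### 2.1 Notations

Let $[T]=\{1,\dots,T\}$, and let $\mathbf X$ be the $T\times p$ data matrix. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the operator norm, Frobenius norm and trace inner product. The support of a symmetric matrix $A$ is the set of its nonzero entries on or above the diagonal, and $\|A\|_0$ is the size of this set.

For $I\subset[T]$, put $\hat\Sigma_I=|I|^{-1}\sum_{t\in I}X^t(X^t)^\top$. For a $T\times T$ matrix $K$, put $\bar K_I=|I|^{-1}\sum_{t\in I}K_{tt}$, and let $K_{II}$ be the principal submatrix on $I$.

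Throughout, $p\ge2$, $t_0\in(0,1/2)$ is fixed, $T\ge4/t_0$, $\alpha\in(0,1/2]$ and $\lambda=\log(p/\alpha)$. Positive constants $c,C,C_0,\dots$ depend only on $t_0$ unless stated otherwise.

### 2.2 Change point inference

A symmetric matrix $A$ turns the data into scores $y_t=(X^t)^\top AX^t$. For $M\subset[T]$, let $\bar y_M$ be their average over $M$, and define
$$\mathrm{CP}(A,M)=\text{the smallest maximizer over } t\in M\text{ of }\sum_{u\in M,\,u\le t}(y_u-\bar y_M). \tag{2}$$

To choose $A$, put $q=\lfloor t_0T/2\rfloor$ and
$$I_1=\{1,\dots,q\},\qquad I_2=\{T-q+1,\dots,T\},\qquad M_0=[T]\setminus(I_1\cup I_2).$$
Let $D$ be the diagonal matrix with entries $1$ on $I_1$, $-1$ on $I_2$ and $0$ on $M_0$. For $a\in\mathbb R$, define the shifted Gram matrix $K(A,a)=\mathbf XA\mathbf X^\top+aI$. We score it by
$$R(K)=\frac{\operatorname{tr}(DK)}{\sqrt{2q}\,\max\{\|DK\|_F,\ \eta\|K\|_F\}},\qquad \eta=\frac13\sqrt{\frac{2q}T}, \tag{3}$$
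with $R(0)=0$. By the Cauchy–Schwarz inequality, $R(K)\le1$.

For a set $S$ of entries, let $V_S$ be the linear space of all $K(A,a)$ with $A$ supported in $S$. We call $K\in V_S$ *significant for $S$* if
$$1\le|S|\le T^2/C_0,\qquad R(K)>0,\qquad 1-R(K)^2\le\exp(-C_0|S|\lambda/T^2). \tag{4}$$
The constant $C_0$ is fixed in Lemma 11.

**Algorithm 1.**

- **Step 1:** For each $S$, maximize $\operatorname{tr}(DK)$ over $K=K(A,a)\in V_S$ subject to $\|DK\|_F\le1$ and $\eta\|K\|_F\le1$. Take the solution $(A,a)$ of least Euclidean norm.
- **Step 2:** If no solution is significant, return $\Phi=0$. Otherwise set $\Phi=1$, and let $\hat K=K(\hat A,\hat a)$ be the significant solution with the largest $R$. Ties are broken by a fixed ordering of the sets $S$.
- **Step 3:** Return $\hat k=\mathrm{CP}(\hat A,M_0)$ and $\hat\nu=\sqrt T\,R(\hat K)$.

**Remark 1.** The criterion sees the observations in $M_0$ only through their scatter matrix, so it does not use their order. The term $\eta\|K\|_F$ is needed when $|S|>T$. It excludes matrices that fit the two end blocks but are very large on $M_0$.

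### 2.3 Two variants

The first variant is meant for well conditioned models and takes $O(Tp^2)$ operations.

**Algorithm 2.** Let $\hat v$ be the largest diagonal entry of $\hat\Sigma_{I_1}+\hat\Sigma_{I_2}$. Obtain $\hat A$ from $\hat\Sigma_{I_1}-\hat\Sigma_{I_2}$ by setting to zero all entries of modulus below $C_0'\hat v\sqrt{\lambda/T}$. Return $\mathrm{CP}(\hat A,M_0)$.

The second variant trains on almost all the data, in order to attain the exact constant.

**Algorithm 3.** Given $s$ and an integer $m\ge2$, let $M$ be the set of multiples of $m$ in $[T]$. Put $\hat\Sigma=\hat\Sigma_{I_1\setminus M}+\hat\Sigma_{I_2\setminus M}$. For $1\le l<m$, split $M^c$ into $L_l=M^c\cap[1,lT/m]$ and $L_l'=M^c\setminus L_l$, and put
$$W_l(A)=\sqrt{|L_l||L_l'|/|M^c|}\ \langle A,\hat\Sigma_{L_l}-\hat\Sigma_{L_l'}\rangle.$$
Let $(\hat l,\hat A)$ maximize $W_l(A)/\|\hat\Sigma^{1/2}A\hat\Sigma^{1/2}\|_F$ over $l$ and $1\le\|A\|_0\le s$. Return $\mathrm{CP}(\hat A,M)$.

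## 3. Theoretical results

### 3.1 Basic assumptions

- **Assumption 1:** Model (1) holds with positive definite covariance matrices, and $t_0\le\tau_*\le1-t_0$.

Put $\Sigma=\Sigma^{(1)}+\Sigma^{(2)}$, $\Gamma=\Sigma^{(1)}-\Sigma^{(2)}$ and $\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$. The jump size at sparsity $s$ is
$$\Delta_s=\max_{1\le\|A\|_0\le s}\Delta(A),\qquad \Delta(A)=\frac{\langle A,\Gamma\rangle}{\|A\|_\Sigma}. \tag{5}$$
It is defined for every pair of matrices, so our main theorem also covers changes that are not exactly sparse.

Let $h\in(-1,1)^p$ be the vector of eigenvalues of $H=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Let $J=\langle\Omega^{(2)}-\Omega^{(1)},\Gamma\rangle$, which is twice the sum of the two Kullback–Leibler divergences between the regimes.

**Proposition 2.** *We have $J=4\sum_ih_i^2/(1-h_i^2)$ and $\Delta_s^2\le\min\{2s,|h|_2^2\}$. If $\|\Omega^{(1)}-\Omega^{(2)}\|_0\le s$, then*
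$$\Delta_s^2\ \ge\ (1-|h|_\infty^2)\,J/4\ \ge\ J/(4+J)\ \ge\ |h|_\infty^2 .$$
*In that case $\Delta_s^2=|h|_2^2$ whenever the nonzero $h_i$ have equal moduli.*

For a sparse change, it follows that $\Delta_s^2\asymp J$ whenever $\Omega^{(1)}$ and $\Omega^{(2)}$ are comparable to each other in the semidefinite order, whatever their condition numbers. If both covariance matrices have eigenvalues in $[\underline\kappa,\overline\kappa]$, then taking $A=\Omega^{(2)}-\Omega^{(1)}$ and using $\Gamma=\Sigma^{(1)}A\Sigma^{(2)}$ gives
$$\Delta_s\ge\frac{\underline\kappa^2}{2\overline\kappa}\|\Omega^{(1)}-\Omega^{(2)}\|_F. \tag{6}$$

### 3.2 Main results

#### 3.2.1 Change point detection

**Theorem 3.** *If $\Sigma^{(1)}=\Sigma^{(2)}$, Algorithm 1 satisfies $\mathbb P(\Phi=1)\le\alpha$.*

#### 3.2.2 Change point estimation

Put $\psi(x)=\min\{x^2,x,\sqrt T\}$.

**Theorem 4.** *Under Assumption 1, Algorithm 1 has the following properties.*

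*(a) Suppose that, for some integer $s\ge1$,*
$$T^2\log\Big(1+\frac{\Delta_s^2}T\Big)\ge C_1\,s\log(p/\alpha). \tag{7}$$
*Then, for every integer $r\ge1$,*
$$\mathbb P\big(\Phi=0\ \text{ or }\ |\hat k-k_*|\ge r\big)\le\alpha+2e^{-cr\psi(\Delta_s)}. \tag{8}$$

*(b) Without any signal condition, for every $\beta\in(0,1)$,*
$$\mathbb P\Big(\Phi=1\ \text{ and }\ |\hat k-k_*|\ge\frac{C\log(2/\beta)}{\min\{\hat\nu,\hat\nu^2\}}\Big)\le\alpha+\beta .$$

Take $\alpha=1/p$ and let $p\to\infty$. Part (a) gives $|\hat k-k_*|=O_p(\Delta_s^{-2})$, and $\mathbb P(\hat k=k_*)\to1$ if $\Delta_s\to\infty$. Part (b) gives a confidence interval that is valid for all pairs of covariance matrices.

**Remark 5.** The hypotheses of Theorem 7 in LZL, with a fixed search domain, imply (7). Their sparsity and unit variance assumptions give $\|\Omega^{(1)}-\Omega^{(2)}\|_0\le2s_1=:s$. Under bounded eigenvalues, the regression vector $e_a-\Omega e_a/\Omega_{aa}$ is a Lipschitz function of $\Omega e_a$. Hence (6) and their Assumption 3 give $\Delta_s^2\gtrsim\delta_*$, where $\delta_*$ is their constant signal level. Their condition $\lambda_Ts_1\sum_a|\tilde\delta^a|_1\to0$ then gives $s_1^2\log p=o(T)$. Thus (7) holds with $\alpha=1/p$, and $|\hat k/T-\tau_*|=O_p(1/T)$, against their $O_p(s_1\log(p)/T)$.

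#### 3.2.3 Lower bounds

Let $\mathcal P(s,\rho)$ be the class of pairs with $\|\Omega^{(1)}-\Omega^{(2)}\|_0\le s$ and $\Delta_s^2\ge\rho$. Let $\mathcal P_0(s,\rho)$ be the subclass with unit variances, covariance eigenvalues in $[1/2,3/2]$, and at most $s$ edges in each graph. Fix any $1\le k_1<k_2<T$, and define
$$\mathfrak R(\mathcal P)=\inf_{\tilde k}\ \max_{k_*\in\{k_1,k_2\}}\ \sup_{\mathcal P}\ \mathbb P\{|\tilde k-k_*|\ge(k_2-k_1)/2\},$$
where the infimum is over all estimators.

**Theorem 6.** *There is an absolute constant $c>0$ for which the following hold. In (a) and (b), let $p\ge8s^2$ and $0<\rho\le s/2$.*

*(a) If $T\rho\le cs\log p$, then $\mathfrak R(\mathcal P_0(s,\rho))\ge2/5$.*

*(b) If $T^2\log(1+\rho/T)\le cs\log(p/s^2)$, then $\mathfrak R(\mathcal P(s,\rho))\ge2/5$.*

*(c) If $\mathcal P$ consists of one known pair with an $s$-sparse difference and $\Delta_s^2\le1/2$, then $\mathfrak R(\mathcal P)\ge\frac14\exp\{-4(k_2-k_1)\Delta_s^2\}$.*

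Since $k_2-k_1$ may be of order $T$, parts (a) and (b) rule out consistency. The restriction $\rho\le s/2$ is mild, because $\Delta_s^2\le2s$ always. Part (c) shows that the exponent in (8) has the optimal order for $\Delta_s^2\le1/2$, even when the two matrices are known.

Part (a) is matched by Algorithm 2.

**Proposition 7.** *Let Assumption 1 hold with all covariance eigenvalues in $[\underline\kappa,\overline\kappa]$, and put $\kappa=\overline\kappa/\underline\kappa$. There are constants $C_0',C_1'$ such that, if $T\Delta_s^2\ge C_1'\kappa^2s\lambda$, the output of Algorithm 2 satisfies*
$$\mathbb P(|\hat k-k_*|\ge r)\le\alpha+2e^{-cr\psi(\Delta_s/\kappa)}\quad\text{for all integers } r\ge1 .$$

**Remark 8.** Let $s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, and let $p$ be large. The critical value of $\Delta_s^2$ is then as follows, as long as it does not exceed $s/2$.

| Regime | Bounded eigenvalues | Arbitrary matrices |
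|---|---|---|
| $s\log p\lesssim T^2$ | $\Theta(s\log(p)/T)$ | $\Theta(s\log(p)/T)$ |
| $s\log p\gg T^2$ | $\Theta(s\log(p)/T)$ | $T\exp\{\Theta(s\log(p)/T^2)\}$ |

For example, take $s=\lfloor p^{1/3}\rfloor$ and $\rho=s/2$. The necessary and sufficient sample size has order $\log p$ under bounded eigenvalues, and order $\sqrt s\asymp p^{1/6}$ without them.

#### 3.2.4 The exact constant

**Theorem 9.** *Fix $\varepsilon\in(0,1)$, and let $p\to\infty$ with $s\log p=o(T)$.*

*(a) Suppose that Assumption 1 holds, $\|\Omega^{(1)}-\Omega^{(2)}\|_0\le s$, and*
$$T\tau_*(1-\tau_*)\Delta_s^2\ge(2+\varepsilon)s\log p .$$
*Then Algorithm 3, with $m$ depending only on $(\varepsilon,t_0)$, satisfies $|\hat k-k_*|=O_p(1+\Delta_s^{-2})$.*

*(b) Suppose that $s=p^{o(1)}$, and that $\tau_i=k_i/T\in[t_0,1-t_0]$ satisfies $T\tau_i(1-\tau_i)\rho\le(2-\varepsilon)s\log p$ for $i=1,2$. Then $\mathfrak R(\mathcal P(s,\rho))\ge1/2-o(1)$.*

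## 4. Conclusions

The quantity that decides whether a sparse change between arbitrary Gaussian graphical models can be located is $T^2\log(1+\Delta_s^2/T)$. Above a constant multiple of $s\log p$ the oracle rate is attained, and below a smaller multiple consistency fails.

Three questions remain. Algorithms 1 and 3 search over supports, and we give a polynomial time method only under bounded eigenvalues. The lower bound in Theorem 6(b) matches (7) only for $s\le p^{1/2-\gamma}$. The exact constant is established only for $s\log p=o(T)$ and $s=p^{o(1)}$.

## Appendix A. Notations and standard facts

Put $D_*=\operatorname{diag}(I_{k_*},-I_{T-k_*})$ and $g(K)=\bar K_{I_1}-\bar K_{I_2}=\operatorname{tr}(DK)/q$. By (3),
$$g(K)\ge\tfrac23R(K)\|K\|_F/\sqrt T\quad\text{whenever } R(K)\ge0. \tag{9}$$
For $M\subset[T]$, put $M_1=M\cap[1,k_*]$ and $M_2=M\setminus M_1$. Let $d_M(t)$ be the number of elements of $M$ in $(t\wedge k_*,t\vee k_*]$. Note that $q\ge t_0T/4$ and $\lambda>1$.

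We use four standard facts.

**(F1)** If $z$ is standard normal and $B$ is symmetric, then $\mathbb P(z^\top Bz-\operatorname{tr}B>2\|B\|_F\sqrt x+2\|B\|x)\le e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Example 2.12).

**(F2)** The largest singular value of an $m\times n$ standard normal matrix exceeds $\sqrt m+\sqrt n+x$ with probability at most $e^{-x^2/2}$. For $m\ge n$, the same bound holds for the event that the smallest is below $\sqrt m-\sqrt n-x$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** A subset of a $d$-dimensional Euclidean ball of radius $b$ has an $\epsilon$-net with at most $(1+2b/\epsilon)^d$ points.

**(F4)** Let $\phi_{\mu,V}$ be the $N(\mu,V)$ density and $\phi=\phi_{0,I}$. For symmetric $B,B'$ of operator norm below one, Gaussian integration gives
$$\int\frac{\phi_{0,I+B}\,\phi_{0,I+B'}}{\phi}=\det(I-BB')^{-1/2},\qquad \int\frac{\phi_{\mu,I-B}^2}{\phi}=\det(I-B^2)^{-1/2}e^{\mu^\top(I+B)^{-1}\mu}.$$

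## Appendix B. Useful lemmas

The first lemma compares a uniform frame with a Gaussian matrix through Jensen's inequality. This device is classical; see Tropp (2012).

**Lemma 10.** *Let $Q$ be uniform on the $m\times r$ matrices with orthonormal columns. Let $B\ne0$ be symmetric, and put $\xi=\operatorname{tr}(Q^\top BQ)-(r/m)\operatorname{tr}B$.*

*(a) If $|\theta|\|B\|\le m/4$, then $\mathbb Ee^{\theta\xi}\le\exp(2r\theta^2\|B\|_F^2/m^2)$.*

*(b) For $u>0$, $\mathbb P(|\xi|\ge u)\le2\exp\{-mu^2/(32\|B\|_F^2)\}$.*

*(c) If $B$ has $n\ge1$ eigenvalues of modulus at least $a>0$, then $\mathbb P(\|Q^\top B\|_F^2\le u)\le\{emu/(a^2nr)\}^{nr/2}$.*

The next lemma is the main step. It shows that a significant matrix behaves on a whole segment as it does on the end block.

**Lemma 11.** *There is a constant $C_0$ with the following property. Let $i\in\{1,2\}$, and let $G\supset I_i$ be a fixed set on which the observations are identically distributed. With probability at least $1-\alpha/4$, every $K$ that is significant for some $S$ satisfies*
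$$|\bar K_G-\bar K_{I_i}|\le g(K)/8 .$$

**Lemma 12.** *Fix $M$ with $|M_1|,|M_2|\ge\gamma T$, where $\gamma>0$. Let $\mathcal G$ be generated by $\hat\Sigma_{M_1}$, $\hat\Sigma_{M_2}$ and $(X^t)_{t\notin M}$. Let $(A,a)$ be $\mathcal G$-measurable, and put $K=K(A,a)$. Then*
$$\nu=T(\bar K_{M_1}-\bar K_{M_2})/\|K_{MM}\|_F$$
*is $\mathcal G$-measurable, with $0/0=0$. On $\{\nu>0\}$, for integers $r\ge1$,*
$$\mathbb P\{d_M(\mathrm{CP}(A,M))\ge r\mid\mathcal G\}\le2\exp\{-\gamma^4r\min(\nu,\nu^2)/8\}.$$

**Lemma 13.** *Let $A$ be deterministic with $\Delta(A)\ge\Delta>0$.*

*(a) There are deterministic $b>0$ and $a$ such that $N=K(bA,a)-D_*$ satisfies, for each fixed nonempty $I\subset[T]$,*
$$\mathbb P(\|N\|_F>CT/\Delta)\le4e^{-T},\qquad \mathbb P(|\bar N_I|>1/2)\le2e^{-c|I|\min(1,\Delta^2)}.$$

*(b) For $M$ as in Lemma 12, with $c$ depending on $\gamma$,*
$$\mathbb P\{d_M(\mathrm{CP}(A,M))\ge r\}\le8e^{-cT\min(1,\Delta^2)}+2e^{-cr\psi(\Delta)}.$$

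Part (b) concerns only the observations in $M$. It therefore applies conditionally to any $A$ computed from the other observations.

## Appendix C. Proof of main results

### C.1 Proof of Proposition 2

Put $\Lambda=\Sigma^{1/2}A\Sigma^{1/2}$, so that $\Delta(A)=\langle\Lambda,H\rangle/\|\Lambda\|_F\le|h|_2$. Since $\Lambda$ has rank at most $2s$ and $\|H\|<1$, we also have $\Delta(A)\le\sqrt{2s}$.

The matrices $\Sigma^{-1/2}\Sigma^{(i)}\Sigma^{-1/2}$ equal $(I\pm H)/2$. Hence $A=\Omega^{(2)}-\Omega^{(1)}$ gives $\Lambda=4H(I-H^2)^{-1}$. This yields the formula for $J=\langle\Lambda,H\rangle$ and the bound $\|\Lambda\|_F^2\le4J/(1-|h|_\infty^2)$, which proves the first inequality.

The other two follow from $J\ge4|h|_\infty^2/(1-|h|_\infty^2)$. If the nonzero $h_i$ have equal moduli, the first lower bound equals $|h|_2^2$. ∎

### C.2 Proof of Theorem 3

Apply Lemma 11 with $G=[T]$ for $i=1$ and $i=2$. On the intersection of the two events, a significant $K$ would satisfy $0<g(K)\le g(K)/4$. So none exists. ∎

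### C.3 Proof of Theorem 4

**Step 1: a significant matrix separates the regimes.** Take $M=M_0$, so that $|M_1|,|M_2|\ge t_0T/2\ge q$. As functions of $(A,a)$, the quantities $\operatorname{tr}(DK)$, $\|DK\|_F$ and $\|K\|_F$ depend on the data only through $(X^t)_{t\notin M}$ and $\mathbf X^\top\mathbf X$. Hence $\Phi,\hat A,\hat a$ and $\hat\nu$ are $\mathcal G$-measurable, where we set $(\hat A,\hat a)=0$ if $\Phi=0$.

Apply Lemma 11 with $G_i=I_i\cup M_i$ for $i=1,2$. For every $K$,
$$\bar K_{M_i}-\bar K_{I_i}=\frac{|G_i|}{|M_i|}(\bar K_{G_i}-\bar K_{I_i}),\qquad \frac{|G_i|}{|M_i|}\le2 .$$
So with probability at least $1-\alpha/2$, every significant $K$ has $\bar K_{M_1}-\bar K_{M_2}\ge g(K)/2$. By (9), the quantity $\nu$ of Lemma 12, computed for $\hat K$, satisfies
$$\mathbb P(\Phi=1,\ \nu<\hat\nu/3)\le\alpha/2. \tag{10}$$
Since $d_M(\hat k)=|\hat k-k_*|$, Lemma 12 and (10) prove part (b).

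**Step 2: a significant matrix exists.** Write $\Delta=\Delta_s$ and $x=\Delta^2/T$. Proposition 2 gives $\log(1+x)\le\log(2p)\le\lambda$, so (7) implies $s\le T^2/C_1$. Condition (7) also gives $T\Delta^2\ge C_1s\lambda$. Together with $\Delta^2\le2s$, this yields $T\min(1,\Delta^2)\ge C_1\lambda/2$.

Let $A$ attain (5), let $S$ be its support, and let $K_*=D_*+N\in V_S$ be given by Lemma 13(a). For large $C_1$, with probability at least $1-\alpha/2$,
$$g(K_*)\ge1,\qquad \|N\|_F^2\le2q\,C_2/x .$$
On this event, bounding the maximum in (3) by $\|K_*\|_F\le\sqrt T+\|N\|_F$ gives
$$R(K_*)>0,\qquad R(K_*)^2\ge c\min(1,x). \tag{11}$$

Choose $x_0\ge\max(1,4C_2)$ such that $C_2/x\le(1+x)^{-1/2}$ for all $x\ge x_0$. If $x\ge x_0$, then $\|N\|_F\le\sqrt{2q}/2$. Since $DK_*=D^2+DN$, we get
$$\|DK_*\|_F\ge\sqrt{2q}/2=\tfrac32\eta\sqrt T\ge\eta\|K_*\|_F.$$
Thus $R(K_*)$ is the cosine of the angle between $DK_*$ and $D^2$, and
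$$1-R(K_*)^2\le\|DN\|_F^2/(2q)\le(1+x)^{-1/2}.$$
If $x<x_0$, then (11) gives $R(K_*)^2\ge(c/x_0)\log(1+x)$.

In both cases $1-R(K_*)^2\le\exp\{-c'\log(1+x)\}$. By (7), $K_*$ is significant for $S$ once $C_1\ge\max(C_0,C_0/c')$. Hence $\Phi=1$ and $R(\hat K)\ge R(K_*)$.

**Step 3: conclusion.** By (10) and (11), the $\mathcal G$-measurable event $\{\Phi=1,\ \nu\ge c\min(\Delta,\sqrt T)\}$ has probability at least $1-\alpha$. Lemma 12 now gives (8). ∎

### C.4 Proof of Theorem 6

Suppose that, for each $k_*$, some prior on $\mathcal P$ makes the law of the data lie within total variation distance $\delta$ of a law $P_0$ that does not depend on $k_*$. The two point argument then gives
$$\mathfrak R(\mathcal P)\ge1/2-\delta. \tag{12}$$
We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Form $s$ groups of $d=\lfloor p/s\rfloor$ nodes each. Any remaining coordinates are independent standard normal variables. Constants in this proof are absolute.

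**Part (a).** Put $\theta^2=\rho/(2s)\le1/4$. Independently in each group, choose one of the $n=\binom d2\ge p^2/(4s^2)$ edges uniformly. Let $E$ be the resulting adjacency matrix, and set $\Sigma^{(1)}=I+\theta E$ and $\Sigma^{(2)}=I-\theta E$. The precision matrices differ only on the chosen edges, and the nonzero $h_i$ are $\pm\theta$. By Proposition 2, the pair belongs to $\mathcal P_0(s,\rho)$.

Take $P_0=N(0,I)^{\otimes T}$. The product of the adjacency matrices of two distinct edges is nilpotent. Therefore (F4) gives
$$1+\chi^2=\Big\{1+\frac{(1-\theta^2)^{-T}-1}n\Big\}^s\le\exp\{(p^c-1)p^{-1/2}\}\le e^{2c}$$
for $c\le1/4$. Here we used $(1-\theta^2)^{-T}\le e^{T\rho/s}\le p^c$ and $s/n\le p^{-1/2}$. For small $c$, (12) holds with $\delta=1/10$.

**Part (b).** Let $C_3$ be a large constant, chosen below. If $\rho\le C_3T$, then $T\rho\le(1+C_3)T^2\log(1+\rho/T)$, and part (a) applies after decreasing $c$. So assume $\rho>C_3T$. Then $s>2C_3T$ and $\ell:=\log(1+\rho/T)\ge1$.

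*Step 1: the prior.* Define $\theta$ and $\sigma$ by
$$\theta^2/(1+\theta^2)=\rho/(2s),\qquad\sigma^2=\theta^2/T .$$
Then $\theta^2\le2\rho/(3s)\le1/3$. Name the variables in group $i$ as $Y_i,Z_{i1},\dots,Z_{i,d-1}$.

Draw $\pi(1),\dots,\pi(s)$ independently and uniformly from $[d-1]$. Draw an antisymmetric $s\times s$ matrix $B$ with independent $N(0,\sigma^2)$ entries above the diagonal. Let $b_{i\pi(i)}$ be the $i$th row of $B$, and let all other $b_{ij}$ be independent $N(0,\sigma^2I_s)$ vectors. Given these parameters, an observation is
$$Y\sim N(0,I_s),\qquad Z_{ij}=b_{ij}^\top Y\pm\theta Y_i\mathbf 1\{j=\pi(i)\}+\xi_{ij},$$
with independent standard normal $\xi_{ij}$. The sign is $+$ before the change and $-$ after it.

Because $Y^\top BY=0$, the two log densities differ by
$$2\theta\sum_iY_i\{Z_{i\pi(i)}-(BY)_i\}=2\theta\sum_iY_iZ_{i\pi(i)}.$$
So the precision matrices differ in exactly $s$ entries. The vector $h$ is invariant under invertible linear maps. In the coordinates $(Y,\ Z_{ij}-b_{ij}^\top Y)$, one sees that it has $2s$ nonzero entries, equal to $\pm\theta/\sqrt{1+\theta^2}$. Hence $\Delta_s^2=\rho$.

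Let $P_0$ be the mixture in which all $b_{ij}$ are independent $N(0,\sigma^2I_s)$ vectors and the term $\pm\theta Y_i$ is absent.

*Step 2: the conditional second moment.* Let $\mathbf Y$ be the $T\times s$ matrix of observations of $Y$, with columns $\mathbf y_i$. It has the same law under both mixtures, and we condition on it. Put $\Psi=I_T+\sigma^2\mathbf Y\mathbf Y^\top$.

Under $P_0$, the data columns of the $Z_{ij}$ are independent $N(0,\Psi)$ vectors. Under the alternative, given $\pi$, this remains true of the columns with $j\ne\pi(i)$. The $s$ planted columns $\mathbf z_i$ are independent of those and jointly Gaussian, with
$$\mathbb E\mathbf z_i=\theta D_*\mathbf y_i,\qquad \operatorname{Cov}(\mathbf z_i,\mathbf z_l)=\mathbf 1\{i=l\}\Psi-\sigma^2\mathbf y_l\mathbf y_i^\top .$$

Let $L_\pi$ be the conditional likelihood ratio. For a second index vector $\pi'$, put $F=\{i:\pi(i)=\pi'(i)\}$, and let $\mathbf Y_F$ consist of the columns in $F$. After multiplication by $\Psi^{-1/2}$, the planted columns in $F$ form a $T\times|F|$ Gaussian matrix with mean $\mu$ and covariance operator $I-\mathcal L$, where
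$$\mu=\theta\Psi^{-1/2}D_*\mathbf Y_F,\qquad \mathcal L(V)=UV^\top U,\qquad U=\sigma\Psi^{-1/2}\mathbf Y_F .$$
Since $UU^\top\preceq I-\Psi^{-1}$, we have
$$\|\mathcal L\|\le\|U\|^2\le1-1/\|\Psi\|,\qquad \operatorname{tr}\mathcal L^2=\|U\|_F^4\le T\|U\|_F^2 .$$
Integrating out the columns not shared by $\pi$ and $\pi'$, and then using (F4), gives
$$\log\mathbb E_0(L_\pi L_{\pi'}\mid\mathbf Y)=-\tfrac12\log\det(I-\mathcal L^2)+\langle\mu,(I+\mathcal L)^{-1}\mu\rangle. \tag{13}$$

*Step 3: bounding (13).* Let $\mathcal E$ be the event that
$$\|\mathbf Y\mathbf Y^\top/s-I\|\le12\sqrt{T/s},\qquad \|\mathbf Y_F\|^2\le s/4\ \text{ for all }|F|\le s/1000 .$$
Take $C_3$ large enough that $12\sqrt{T/s}\le1/2$. By (F2) with $x=3$, the first condition fails with probability at most $2e^{-9/2}$. For the second, use (F2) with $x=\sqrt s/4$ and a union bound over at most $(1000e)^{s/1000}\le e^{s/64}$ sets. Thus $\mathbb P(\mathcal E^c)\le2e^{-9/2}+e^{-s/64}\le1/20$ for large $C_3$.

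On $\mathcal E$ we have $\Psi\succeq(\sigma^2s/2)I$ and $\|\Psi\|\le1+\rho/T$. For $0\le u\le u_0<1$, we have $-\log(1-u)\le u\{1-\log(1-u_0)\}$. Applying this to the eigenvalues of $\mathcal L^2$ gives
$$-\tfrac12\log\det(I-\mathcal L^2)\le\tfrac12(1+\ell)\,T\|U\|_F^2\le\frac{2T\ell}s\|\mathbf Y_F\|_F^2 .$$

Now consider the second term of (13). If $|F|\le s/1000$, then $\|\mathcal L\|\le1/2$, so this term is at most $2\|\mu\|_F^2\le4T\|\mathbf Y_F\|_F^2/s$.

For general $F$, it equals $\sup_V\{2\langle V,\mu\rangle-\|V\|_F^2-\operatorname{tr}[(V^\top U)^2]\}$. Put $W=\Psi^{-1/2}V$, padded with zero columns to size $T\times s$. Let $\Xi$ be the symmetric part of $\mathbf Y^\top W$. The expression in braces becomes
$$2\theta\langle W,D_*\mathbf Y\rangle-\|W\|_F^2-2\sigma^2\|\Xi\|_F^2 .$$
Since $\mathbf Y^\top D_*\mathbf Y$ is symmetric,
$$\langle W,D_*\mathbf Y\rangle=s^{-1}\langle\Xi,\mathbf Y^\top D_*\mathbf Y\rangle+\langle W,(I-\mathbf Y\mathbf Y^\top/s)D_*\mathbf Y\rangle .$$
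Maximizing separately over $\Xi$ and $W$ bounds the supremum by
$$\frac{\theta^2\|\mathbf Y^\top D_*\mathbf Y\|_F^2}{2\sigma^2s^2}+\theta^2\|I-\mathbf Y\mathbf Y^\top/s\|^2\|\mathbf Y\|_F^2\le\tfrac98T^2+72T^2 .$$
For $|F|>s/1000$, this is at most $CT^2|F|/s$.

Consequently, on $\mathcal E$ and for every $F$,
$$\log\mathbb E_0(L_\pi L_{\pi'}\mid\mathbf Y)\le\zeta\sum_{i\in F}(|\mathbf y_i|_2^2+T),\qquad\zeta=C_4T\ell/s,$$
where $C_4$ does not depend on $C_3$.

*Step 4: averaging.* We have $\zeta\le C_4(T/s)\log(1+s/T)\le1/4$ for large $C_3$. Hence $\mathbb E\exp\{\zeta(|\mathbf y_i|_2^2+T)\}\le e^{3\zeta T}$. For independent $\pi$ and $\pi'$, each $i$ belongs to $F$ independently with probability $1/(d-1)\le2s/p$. Writing $\chi^2(\mathbf Y)$ for the conditional divergence, we obtain
$$\mathbb E\{\mathbf 1_{\mathcal E}\,\chi^2(\mathbf Y)\}\le\exp\{2s^2(e^{3\zeta T}-1)/p\}-1 .$$

Put $z=p/s^2\ge8$ and $a=3C_4c$, and take $c$ small enough that $a\le1/2$. The hypothesis gives $e^{3\zeta T}\le z^a$, and $(z^a-1)/z\le a$. So the total variation distance is at most $1/20+\frac12(e^{2a}-1)^{1/2}$. This is at most $1/10$ for small $c$, and (12) completes part (b).

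**Part (c).** Proposition 2 gives $J\le8\Delta_s^2$. The Kullback–Leibler divergence between the two laws is at most $(k_2-k_1)J/2$. The claim follows from the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). ∎

### C.5 Proof of Proposition 7

Since $\Delta_s^2\le2s$, the hypothesis gives $T\min(1,\Delta_s^2/\kappa^2)\ge C_1'\lambda/2$. Put $v=\max_a\Sigma_{aa}\le2\overline\kappa$. By (F1) with $x=4\lambda$, with probability at least $1-\alpha/2$, all entries of $\hat\Sigma_{I_i}-\Sigma^{(i)}$, $i=1,2$, have modulus at most $Cv\sqrt{\lambda/T}$.

Take $C_0'=8C$ and $C_1'$ large. On this event $v/2\le\hat v\le2v$. So the threshold $\vartheta=C_0'\hat v\sqrt{\lambda/T}$ is at least twice the entrywise error of $\hat\Sigma_{I_1}-\hat\Sigma_{I_2}$. It follows that
$$\langle\hat A,\Gamma\rangle\ge\|\hat A\|_F^2/2,\qquad \max_{a,b}|\hat A_{ab}-\Gamma_{ab}|\le3\vartheta/2 .$$

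Let $A$ attain (5), with $\|A\|_F=1$. Then
$$\|\hat A\|_F\ge\langle A,\hat A\rangle\ge2\underline\kappa\Delta_s-\tfrac32\vartheta\sqrt{2s}\ge\underline\kappa\Delta_s .$$
Since $\|\hat A\|_\Sigma\le2\overline\kappa\|\hat A\|_F$, we get $\Delta(\hat A)\ge\Delta_s/(4\kappa)$. Apply Lemma 13(b) with $M=M_0$, conditionally on the end blocks. ∎

### C.6 Proof of Theorem 9

**Part (a).** Constants here may depend on $\varepsilon$.

*The denominator.* Apply (F2) with $x=\sqrt{6s\log p}$ and take a union bound over sets of $\min(2s,p)$ nodes. With probability tending to one, the corresponding principal submatrices of $\hat\Sigma$ all lie between $1-o(1)$ and $1+o(1)$ times those of $\Sigma$ in the semidefinite order. The map $V\mapsto\operatorname{tr}(AVAV)$ is monotone on semidefinite matrices. So the denominator in Algorithm 3 is $(1+o(1))\|A\|_\Sigma$, uniformly in $A$. From now on, normalize $\|A\|_\Sigma=1$.

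*The mean.* We have $W_l(A)=\sum_tw_ty_t$, where $\sum_tw_t=0$, $\sum_tw_t^2=1$ and $\max_t|w_t|=O(T^{-1/2})$. Thus $\mathbb EW_l(A)=a_l\Delta(A)$, with $a_l=\sum_{t\le k_*}w_t\in[0,\sqrt T]$. For $u=l/m$,
$$\frac{a_l^2}T=\Big(1-\frac1m\Big)\frac{(u\wedge\tau_*-u\tau_*)^2}{u(1-u)}+o(1).$$
For large $m$, the quantity $z=\max_la_l\Delta_s$ therefore satisfies $z^2\ge(2+\varepsilon/2)s\log p$ and $z\ge c\sqrt T\Delta_s$.

*The noise.* Since $\Sigma^{(i)}\preceq\frac12(1+|h|_\infty)\Sigma$, the Gaussian quadratic form $W_l(A)$ has Frobenius norm at most $(1+|h|_\infty)/2$ and operator norm $O(T^{-1/2})$.

For each of the at most $p^{2s}$ maximal supports, take a $(1/\log p)$-net of the unit sphere of $\|\cdot\|_\Sigma$. Apply (F1) with $x=2s\log p+s\log(3\log p)+\log\log p$. By linearity in $A$, with probability tending to one,
$$\sup_{l,A}\{W_l(A)-a_l\Delta(A)\}\le(1+|h|_\infty+o(1))\sqrt{2s\log p}\le\sqrt{2s\log p}+o(z).$$
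The last step uses $|h|_\infty\le\Delta_s$ and $s\log p=o(T)$.

*Conclusion.* At the deterministic pair $(l,A)$ attaining $z$, we have $W_l(A)=z+O_p(1)$. Hence $W_{\hat l}(\hat A)\ge(1-o_p(1))z$, and
$$a_{\hat l}\,\Delta(\hat A)\ge\big\{1-\sqrt{2/(2+\varepsilon/2)}-o_p(1)\big\}z .$$
So $\Delta(\hat A)\ge c\Delta_s$ with probability tending to one. The matrix $\hat A$ does not use the observations in $M$, and $|\hat k-k_*|\le m\{d_M(\hat k)+1\}$. Lemma 13(b) with $\gamma=t_0/(2m)$ completes part (a).

**Part (b).** Fix $\tau\in\{\tau_1,\tau_2\}$, and draw $E$ as in the proof of Theorem 6(a). Put $\theta^2=(1+\varepsilon/4)\rho/(2s)$, so that $T\theta^2=O(\log p)$ and $\theta\to0$. Set
$$\Omega^{(1)}=I-2(1-\tau)\theta E,\qquad\Omega^{(2)}=I+2\tau\theta E .$$
The $2s$ nonzero $h_i$ have modulus $(1+o(1))\theta$. By Proposition 2, the pair eventually belongs to $\mathcal P(s,\rho)$.

Consider one group, with its $n=p^{2-o(1)}$ edges. Let $L_e$ be the likelihood ratio for edge $e$ against standard normal data. Under the law $P_e$ with that edge, $\log L_e$ is a constant plus a Gaussian quadratic form with squared Frobenius norm $O(\log p)$ and operator norm $o(1)$. Its mean is
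$$(2+o(1))T\tau(1-\tau)\theta^2\le(2-\varepsilon/2)\log p .$$
By (F1), $P_e(L_e>p^{2-\varepsilon/4})\le p^{-c}$.

Put $\tilde L=n^{-1}\sum_eL_e\mathbf 1\{L_e\le p^{2-\varepsilon/4}\}$, so that $\mathbb E_0\tilde L\ge1-p^{-c}$. For disjoint edges, $\mathbb E_0L_eL_{e'}=1$. For edges sharing one node, the product $BB'$ in (F4) has rank one and trace $O(\theta^4)$. In that case $\mathbb E_0L_eL_{e'}\le e^{O(T\theta^4)}=p^{o(1)}$. Therefore
$$\mathbb E_0\tilde L^2\le1+(2d/n)\,p^{o(1)}+p^{2-\varepsilon/4}/n .$$
It follows that, for some $c'>0$,
$$\mathbb E_0\Big|n^{-1}\sum_eL_e-1\Big|\le p^{-c}+\{\mathbb E_0(\tilde L-1)^2\}^{1/2}=O(p^{-c'}).$$
The groups are independent, so the total variation distance from $N(0,I)^{\otimes T}$ is $O(sp^{-c'})=o(1)$. Now apply (12). ∎

## Appendix D. Proof of useful lemmas

### D.1 Proof of Lemma 10

Let $Z$ be an $m\times r$ standard normal matrix. In the polar decomposition $Z=Q(Z^\top Z)^{1/2}$, the factor $Q$ is uniform and independent of $Z^\top Z$. Hence $\mathbb E\{\operatorname{tr}(Z^\top BZ)\mid Q\}=m\operatorname{tr}(Q^\top BQ)$. By Jensen's inequality, whenever $2B\prec mI$,
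$$\mathbb Ee^{\operatorname{tr}(Q^\top BQ)}\le\det(I-2B/m)^{-r/2}. \tag{14}$$

(a) Apply (14) to $\theta B$, and use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$.

(b) Put $b=\|B\|_F$. The eigenvalues of modulus above $2b^2/u$ have moduli summing to at most $u/2$. Since $\|QQ^\top-(r/m)I\|\le1$, they contribute at most $u/2$ to $|\xi|$. Apply (a) to the remaining part of $B$ with $\theta=\pm mu/(8b^2)$, and use Markov's inequality and $r\le m$.

(c) Apply (14) to $-\theta B^2$. The probability is at most $e^{\theta u}(2\theta a^2/m)^{-nr/2}$. Take $\theta=nr/(2u)$. ∎

### D.2 Proof of Lemma 11

Put $m=|G|\in[q,T]$. Let $O$ be an independent uniform orthogonal matrix on the coordinates in $G$, extended by the identity elsewhere. Then $O\mathbf X$ has the same law as $\mathbf X$.

We condition on $\mathbf X$ and bound the failure probability for the data $O\mathbf X$. Its Gram matrices are $K'=OKO^\top$, where $K$ ranges over the now fixed spaces $V_S$. We have
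$$\|K'\|_F=\|K\|_F,\qquad\bar K'_G=\bar K_G,\qquad K'_{I_iI_i}=Q^\top K_{GG}Q,$$
where $Q$ is a uniform $m\times q$ frame.

Fix $S$ with $|S|=j\le T^2/C_0$. Then $\dim V_S\le2j$ and $w:=C_0j\lambda/T^2\le\lambda$. It suffices to show that failure for $S$ has probability at most $e^{-6j\lambda}$, because $\sum_{j\ge1}p^{2j}e^{-6j\lambda}\le\alpha/4$. We distinguish two cases by a constant $w_0$, which is chosen in Case 2 before $C_0$.

**Case 1: $w\le w_0$.** A significant $K'$ has $R(K')^2\ge1-e^{-w}\ge w/(1+w_0)=:\varrho^2$. If the conclusion fails, then by (9) the linear functional $K\mapsto\bar K'_{I_i}-\bar K_G$ has norm above $\varrho/(12\sqrt T)$ on $V_S$. Its modulus then exceeds $\varrho/(24\sqrt T)$ at some point of a fixed $1/2$-net of the unit sphere. By Lemma 10(b), this has probability at most
$$2\cdot5^{2j}\exp(-c\,mq^2\varrho^2/T)\le2\cdot5^{2j}\exp\{-c'C_0j\lambda/(1+w_0)\}.$$
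This is at most $e^{-6j\lambda}$ for large $C_0$.

**Case 2: $w>w_0$.** Put $\epsilon=e^{-w/2}\ge e^{-\lambda/2}$, and take $w_0$ large enough that $\epsilon\le1/48$. Suppose that a significant $K'$ violates the conclusion, and write $R=R(K')$. Rescale $K'$ so that the maximum in (3) equals $R\sqrt{2q}$. Then $\operatorname{tr}(DK')=2qR^2$, and
$$g(K')=2R^2\ge1,\qquad\|K\|_F\le3\sqrt T,\qquad\|DK'-D^2\|_F^2\le2q(1-R^2)\le2q\epsilon^2 .$$

Let $\varsigma=1$ if $i=1$ and $\varsigma=-1$ if $i=2$. The rows of $K'-\varsigma I$ indexed by $I_i$ have Frobenius norm at most $\epsilon\sqrt{2q}$. In particular $|\bar K'_{I_i}-\varsigma|\le\sqrt2\epsilon$, and hence
$$\|Q^\top(K-\varsigma I)_{GG}\|_F\le\epsilon\sqrt{2q},\qquad|\bar K_G-\varsigma|\ge1/8-\sqrt2\epsilon .$$

Fix an $\epsilon\sqrt q$-net of the ball of radius $3\sqrt T$ in $V_S$. By (F3), it can be chosen with at most $(C/\epsilon)^{2j}\le e^{C'j\lambda}$ points. Let $K_0$ be a net point nearest to $K$, and put $B=(K_0-\varsigma I)_{GG}$. Then
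$$\|B\|_F\le4\sqrt T,\qquad|\operatorname{tr}B|\ge m/16,\qquad\|Q^\top B\|_F^2\le9\epsilon^2q. \tag{15}$$

Consider any fixed net point satisfying the first two conditions in (15), which do not involve $Q$. Let $n$ be the number of eigenvalues of $B$ of modulus at least $1/32$. The other eigenvalues contribute at most $m/32$ to $|\operatorname{tr}B|$. So $4\sqrt{nT}\ge m/32$, which gives $n\ge cT$.

By Lemma 10(c), the third condition in (15) has probability at most $(C''\epsilon^2)^{nq/2}$. Enlarge $w_0$ so that $C''\epsilon\le1$. This probability is then at most
$$\epsilon^{nq/2}\le e^{-cT^2w}=e^{-cC_0j\lambda}.$$
A union bound over the net gives $e^{-6j\lambda}$ for large $C_0$. ∎

### D.3 Proof of Lemma 12

The quantities $\bar K_{M_1}$, $\bar K_{M_2}$ and $b:=\|K_{MM}\|_F$ are functions of $(A,a,\hat\Sigma_{M_1},\hat\Sigma_{M_2})$. Hence $\nu$ is $\mathcal G$-measurable. Put $\mu=\bar K_{M_1}-\bar K_{M_2}>0$, so that $\bar K_M-\bar K_{M_2}\ge\gamma\mu$.

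Let $Z_l$ be the average of $K_{tt}-\bar K_{M_2}$ over the first $l$ elements of $M_2$. If the maximizer in (2) is the $l$th element of $M_2$, then comparison with the last element of $M_1$ gives $Z_l\ge\gamma\mu$.

Put $m=|M_2|$ and assume $r\le m$, since otherwise no such $l\ge r$ exists. Given $\mathcal G$, the matrix $K_{M_2M_2}$ has the law of $OBO^\top$, with $O$ uniform and $B$ fixed, where $\|B\|_F\le b$. Its diagonal is exchangeable, so $Z_m,Z_{m-1},\dots,Z_r$ is a martingale. By Doob's inequality and Lemma 10(a), for $0\le\theta\le m/(4b)$,
$$\mathbb P\Big(\max_{l\ge r}Z_l\ge\gamma\mu\ \Big|\ \mathcal G\Big)\le\exp(-\theta r\gamma\mu+2r\theta^2b^2/m^2).$$

Put $v=m\gamma\mu/b\ge\gamma^2\nu$ and take $\theta=m\min(1,v)/(4b)$. The bound is then at most $\exp\{-r\min(v,v^2)/8\}$. Errors to the left are treated in the same way, reading $M_1$ backwards. ∎

### D.4 Proof of Lemma 13

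(a) Rescale $A$ so that $\langle A,\Gamma\rangle=2$, and take $a=-\langle A,\Sigma\rangle/2$. Then $\mathbb EK(A,a)=D_*$. Write $\Sigma^{1/2}A\Sigma^{1/2}=U\operatorname{diag}(w)U^\top$ with $U$ orthogonal, so that $|w|_2\le2/\Delta$.

The matrix $\mathbf Z=\mathbf X\Sigma^{-1/2}U$ has independent Gaussian rows with covariance at most $I$. For $v\in\mathbb R^p$, put
$$N(v)=\mathbf Z\operatorname{diag}(v)\mathbf Z^\top-\mathbb E\{\mathbf Z\operatorname{diag}(v)\mathbf Z^\top\},$$
so that $N=N(w)$. For a unit vector $u$, the vector $\mathbf Z^\top u$ is Gaussian with covariance at most $I$. Applying (F1) with $x=4T$ on a $1/4$-net of size $9^T$ gives, with probability at least $1-2e^{-T}$,
$$\|N(v)\|\le C(\sqrt T|v|_2+T|v|_\infty). \tag{16}$$

Let $F=\{i:|w_i|>|w|_2/\sqrt T\}$, so that $|F|\le T$. By (16) with $v=w\mathbf 1_{F^c}$,
$$\|N(w\mathbf 1_{F^c})\|_F\le\sqrt T\,\|N(w\mathbf 1_{F^c})\|\le CT|w|_2 .$$
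By (16) with $v=\mathbf 1_F$, the columns of $\mathbf Z$ in $F$ satisfy $\|\mathbf Z_F\|^2\le CT$. Hence $\|\mathbf Z_F\operatorname{diag}(w_F)\mathbf Z_F^\top\|_F\le CT|w|_2$. The expectation of this last matrix is diagonal, with entries bounded by $|w_F|_1\le\sqrt T|w|_2$, so its Frobenius norm is at most $T|w|_2$. Adding the three bounds proves the first claim.

The variable $|I|\bar N_I$ is a centered Gaussian quadratic form with Frobenius norm at most $2\sqrt{|I|}/\Delta$ and operator norm at most $2/\Delta$. The second claim follows from (F1) with $x=c|I|\min(1,\Delta^2)$.

(b) The estimator (2) is unchanged by positive rescaling of $A$. By (a), outside an event of probability $8e^{-cT\min(1,\Delta^2)}$, the matrix $K=D_*+N$ satisfies
$$\bar K_{M_1}-\bar K_{M_2}\ge1,\qquad\|K_{MM}\|_F\le\sqrt T+CT/\Delta .$$
Then $\nu\ge c\min(\Delta,\sqrt T)$, and Lemma 12 applies. ∎
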